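\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,latexsym,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof}. }
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\LL{\mathcal{L}}
\def\supp{{\rm supp}}
\def\op{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Counting the Spurious Coordinate-Wise Minima of Gaussian Sparse Bilinear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a local optimality condition for sparse bilinear least squares implies global optimality, and by how much it fails otherwise. A feasible point is a $k$-minimum if it cannot be improved by admitting at most $k$ new indices and refitting all entries. The data are $l$ Gaussian measurements of a fixed pair of unit vectors, one $s$-sparse in $\R^m$ and one $t$-sparse in $\R^n$. Put $H_1=s\log(m/s)$, $H_2=t\log(n/t)$ and $H=H_1+H_2$. We assume that $s\asymp t\to\infty$, $\log m\asymp\log n$, $s\le m^{1-c}$ and $t\le n^{1-c}$ for a fixed $c>0$, and $l/H\to\infty$. Let $\kappa_k$ be the largest energy of the rank-one signal in a submatrix with at most $k$ rows and columns in total. For exact data and every $k\ge1$, the number of supports of non-optimal $k$-minima is, with high probability,
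$$\exp\big(\min\{H_1,\,H_2,\,H-l\kappa_k/2\}+o(H)\big)$$
if $l\kappa_k\le(2-\epsilon)H$, and zero if $l\kappa_k\ge(2+\epsilon)H$. Since $\kappa_1=0$, no number of measurements makes coordinate-wise minimality sufficient in this regime. The count extends to Gaussian noise, to each objective level, and to a much weaker optimality condition. We also show that an added $\ell_0$ penalty removes all spurious $2$-minima once $l\ge Cst\log(mn)$, whereas flat signals need $(2+o(1))stH$ exact measurements without it.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Bilinear least squares problem, sparsity constraint, coordinate-wise minimum, global optimality condition, sharp threshold, second moment method
\vspace{3mm}

\noindent{\bf AMS subject classifications:}\hspace{2mm} 90C26, 90C46, 94A12, 60B20
\end{abstract}

\section{Introduction}

Methods for optimization under a sparsity constraint usually stop at a point that passes a local test. A basic test is the coordinate-wise (CW) minimality of Beck and Eldar \cite{BE}, which forbids any improving exchange of one index. Stronger tests exchange several indices and refit the coefficients \cite{HM}. For the sparse linear least squares problem
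$$\min\{\|Ax-b\|^2:\ \|x\|_0\le s\}$$
with a Gaussian matrix $A\in\R^{l\times m}$ and small noise, single exchanges already lead to the signal when $l$ is of order $s\log m$ \cite{GZ}. For low-rank problems without sparsity constraints, second-order conditions imply global optimality under a restricted isometry property (see, e.g., \cite{GJZ,MZ}).

This paper concerns the problem that has both structures:
\begin{equation}\label{model}
\begin{array}{cl}
\min & f(x,y)=\frac12\|\mathscr{A}xy-b\|^2\\
\mbox{s.t.} & x_{\gamma_x}=1,\quad \|x\|_0\le s,\quad \|y\|_0\le t.
\end{array}
\end{equation}
Here $\mathscr{A}=(a_{rij})\in\R^{l\times m\times n}$, $(\mathscr{A}xy)_r=\sum_{i,j}a_{rij}x_iy_j$, and $\gamma_x$ is the first index in the support of $x$. Deng, Huang and Zhao \cite{DHZ} characterized the N-type, T-type, L-like and M-stationary points and the CW minima of (\ref{model}), and arranged these necessary conditions in a hierarchy. Their work leads to the question of how far the hierarchy must be continued before a necessary condition becomes sufficient, and how many false solutions survive at each stage.

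The known recovery guarantees for (\ref{model}) concern particular algorithms. Lee, Wu and Bresler \cite{LWB} proved that sparse power factorization, suitably initialized, succeeds with $O((s+t)\log(mn))$ Gaussian measurements if both factors have a dominant entry. Geppert, Krahmer and St\"oger \cite{GKS} relaxed this assumption. If $\kappa$ denotes the largest squared entry of the normalized rank-one signal, their single-peak bound is $O(\kappa^{-2}(s+t)\log(mn))$. These results do not describe the points that pass a local test far from the initialization.

The closest results of that kind are for discrete models. Bhamidi, Dey and Nobel \cite{BDN} counted the locally optimal submatrices of fixed size in a Gaussian matrix without signal. For a sparse binary spike in a Gaussian matrix, Ben Arous, Wein and Zadik \cite{BWZ} found free energy wells. Chen, Sheehan and Zadik \cite{CSZ} then located the threshold of low-temperature exchange dynamics up to logarithmic factors; for sparsity below the square root of the dimension, it corresponds to a cubic number of measurements. Lovig, Sheehan, Tsirkas and Zadik \cite{LSTZ} showed that regularized local search with a suitable initialization improves on it.

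We answer the question above for the continuous problem (\ref{model}). We extend the hierarchy by the $k$-minima of Definition \ref{def-k} and by a much weaker notion, the weak $k$-minima. The quantities $H_1,H_2,H$ and $\kappa_k$ are as in the abstract. Except for the last item, the results below hold with high probability under Assumption \ref{ass}: Gaussian measurements of a fixed signal, relative noise level $\nu\ge0$, blocks of comparable size, sparsities at most a power less than one of the dimensions, and $l/H\to\infty$.
\begin{itemize}
\item We count the supports of spurious $k$-minima on the exponential scale, for every $k\ge1$, every signal and every objective level (Theorem \ref{main}). The total exponent is
$$\min\Big\{H_1,\ H_2,\ H-\frac{l\kappa_k}{2(1+\nu^2)}\Big\}$$
below the sharp threshold $l\kappa_k=2(1+\nu^2)H$, and no spurious point exists above it. Weak $k$-minima have the same exponent and the same threshold.

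\item However large $l$ is, exponentially many spurious points satisfy all the conditions of \cite{DHZ}, with any $L\ge2s$ in the L-like condition, and are globally optimal in each block separately (Corollary \ref{cor-DHZ}).

\item With an added $\ell_0$ penalty, no $2$-minimum is spurious once $l\ge Cst\log(mn)$ (Theorem \ref{thm-pen}). For flat signals this saves a factor of order $s$.

\item For exact data, $k\ge2$ and any tensor with restricted isometry constant at most $\sqrt{\kappa_k}/24$, weak $k$-minimality is necessary and sufficient for global optimality (Theorem \ref{thm-det}). The order $\sqrt{\kappa_k}$ cannot be improved.
\end{itemize}

The main work is to prove that the spurious points exist. We use three known ideas: planting \cite{AC}, a truncated second moment \cite{BI,CSZ}, and amplification by concentration \cite{Fr}. The new ingredient is a log-concave tilt that plants a false signal together with all the gradient inequalities that make it locally optimal. Its second moment is only polylogarithmic, even when two random supports intersect in many indices.

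Section \ref{s2} contains the definitions and the Gaussian estimates. The optimality conditions and the counting theorem are proved in Section \ref{s3}. Section \ref{s4} concludes the paper.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the spectral norm, and $M_s(|x|)$ for the $s$-th largest absolute entry of $x$. A set used as a subscript denotes restriction to that set. For a unit vector $u$, put $\Pi_u=I-uu^\top$.

Let $F$ be the feasible set of (\ref{model}), and let $\A:\R^{m\times n}\to\R^l$ be the linear map with $\A(xy^\top)=\mathscr{A}xy$. We also write $f(X)=\frac12\|\A X-b\|^2$. Any pair $z=(x,y)$ with $x\ne0$ that obeys the sparsity constraints can be rescaled into $F$ without changing its support or $xy^\top$. The value $f(0)$ is attained in $F$ with $y=0$. Hence the normalization plays no role when objective values are compared.

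\begin{definition}\label{def-k}
Let $k\ge1$ and $z\in F$.
\begin{itemize}
\item[(i)] $z$ is a $k$-minimum if $f(z)\le f(z')$ for all $z'\in F$ with $|\supp(z')\setminus\supp(z)|\le k$.
\item[(ii)] $z$ is a weak $k$-minimum if $f(z)\le f(z')$ for all $z'$ that obey the sparsity constraints and are of one of the following types:

{\rm(W1)} $z'=z+we_j$ or $z'=z-z_ie_i+we_j$, with $w\in\R$ and $i,j$ in the same block;

{\rm(W2)} $\|z'\|_0\le k$.
\end{itemize}
\end{definition}

Item (i) is a bilinear analogue of the full-swap minima in \cite{HM}. It is the strongest condition that can be obtained by examining $k$ inactive indices at a time. Every optimal solution is a $k$-minimum, and every $k$-minimum is a weak $k$-minimum. Condition (W1) implies CW minimality in the sense of \cite{DHZ}, where we read the exchange condition as an inequality, as in \cite{BE}. Weak $2$-minimality can be checked by minimizing polynomially many univariate quadratics.

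Throughout the paper,
$$b=\A\bar X+\eta,\qquad \bar X=\bar x\bar y^\top,$$
where $\bar x,\bar y$ are unit vectors with supports $\bar S,\bar T$ of sizes at most $s,t$. A point $(x,y)\in F$ is \emph{spurious} if $\|xy^\top-\bar X\|\ge1/2$. For $k\ge0$, define
$$\kappa_k=\max\{\|\bar x_P\|^2\|\bar y_Q\|^2:\ |P|+|Q|\le k\}.$$
Then $\kappa_0=\kappa_1=0$ and
\begin{equation}\label{kappa}
\kappa_k\ge\min\{1,\lfloor k/2\rfloor/s\}\cdot\min\{1,\lfloor k/2\rfloor/t\}.
\end{equation}
For $k\ge2$, let $U_k$ be the restriction of $\bar X$ to a maximizing rectangle $P\times Q$, scaled to unit norm. Thus $\ip{U_k}{\bar X}=\sqrt{\kappa_k}$, and every multiple of $U_k$ is a competitor in (W2).

Let $\delta=\delta(\A)$ be the least number such that
$$|\ip{\A X}{\A X'}-\ip{X}{X'}|\le\delta\|X\|\|X'\|$$
whenever each of $X,X'$ has rank at most two, at most $2s$ nonzero rows and at most $2t$ nonzero columns. Let $\omega$ be the maximum of $\ip{\eta}{\A(uv^\top)}$ over unit vectors with $\|u\|_0\le2s$ and $\|v\|_0\le2t$. Finally, put
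$$H_1=s\log(m/s),\quad H_2=t\log(n/t),\quad H=H_1+H_2,\quad \Lambda=\log(mn).$$

\begin{assumption}\label{ass}
The vectors $\bar x,\bar y$ are deterministic. The entries of $\mathscr{A}$ and $\eta$ are independent, with laws $N(0,1/l)$ and $N(0,\nu^2/l)$ respectively, where $\nu\ge0$ is fixed. For a fixed $c_0>0$, the dimensions vary along a sequence with
$$s\asymp t\to\infty,\quad \log m\asymp\log n,\quad s\le m^{1-c_0},\quad t\le n^{1-c_0},\quad l/H\to\infty.$$
\end{assumption}

Under this assumption, $H_1\asymp H_2\asymp H\asymp s\Lambda$. The signal and $k$ may vary along the sequence. Positive constants $c,C$ may depend on $\nu$, $c_0$ and the constants implicit in $\asymp$. The abbreviation w.h.p.\ means ``with probability tending to one'', and all $o(\cdot)$ terms are uniform over the supports considered.

We use the following classical facts. See \cite{Ve} for (i) and (ii), and \cite{An} for (iii). Item (iv) follows from the Hermite expansion and the Cauchy--Schwarz inequality, since an even function has no term of degree one.

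\begin{lemma}\label{tools}
\begin{itemize}
\item[(i)] If $d$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\PP(d\le\E d-r)\le e^{-r^2/2}$ for $r\ge0$.
\item[(ii)] A standard Gaussian $a\times a'$ matrix has spectral norm above $\sqrt a+\sqrt{a'}+r$ with probability at most $e^{-r^2/2}$, for $r\ge0$.
\item[(iii)] If $\xi$ is a centered Gaussian vector and $\phi\ge0$ is even and log-concave, then $\E\phi(\xi+w)\le\E\phi(\xi)$ for every $w$.
\item[(iv)] Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\beta$. If $\phi,\phi'$ are even and $\E\phi(\xi)=\E\phi'(\xi')=1$, then
$$\E\phi(\xi)\phi'(\xi')\le1+\beta^2\sqrt{{\rm Var}\,\phi(\xi)\,{\rm Var}\,\phi'(\xi')}.$$
\end{itemize}
\end{lemma}

The next lemma separates the direction of $b$ from the other measurements.

\begin{lemma}\label{reduce}
Let Assumption \ref{ass} hold. After an orthogonal change of coordinates in $\R^l$, which preserves $f$, $\delta$ and $\omega$, we have $b=\|b\|e_1$ and
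$$\A X=\big(l^{-1/2}\ip{Y}{X},\ \B X\big),\qquad Y=W+\lambda\bar X,$$
$$\B X=\B_0\big(X-\chi\ip{X}{\bar X}\bar X\big),\qquad \B_0X=l^{-1/2}\big(\ip{W_r}{X}\big)_{r=2}^l.$$
Here $W,W_2,\dots,W_l$ are independent standard Gaussian matrices, $\chi\in[0,1]$ is a constant, and $\lambda$ is a random scalar. W.h.p., $\|b\|^2=1+\nu^2+o(1)$ and $\lambda=(1+o(1))\sqrt{l/(1+\nu^2)}$.
\end{lemma}

\pf Let $A_r$ be the $r$-th slice of $\mathscr{A}$ and put $\chi=1-\nu/\sqrt{1+\nu^2}$. Gaussian regression of $A_r$ on $b_r$ gives the representation
$$A_r=\frac{b_r}{1+\nu^2}\bar X+l^{-1/2}\big(W_r-\chi\ip{W_r}{\bar X}\bar X\big),$$
with independent standard Gaussian matrices $W_1,\dots,W_l$ that are independent of $b$. A rotation depending only on $b$ preserves this form. Rotate $b$ to $\|b\|e_1$, and set $W=W_1$ and $\lambda=\sqrt l\|b\|/(1+\nu^2)-\chi\ip{W}{\bar X}$. The law of large numbers gives the last assertion. \ep

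\begin{lemma}\label{unif}
Under Assumption \ref{ass}, the following hold w.h.p.
\begin{itemize}
\item[(a)] $\|W_{S\times T}\|_{\op}\le3\sqrt{(|S|+|T|)\Lambda}$ for all $S,T$.
\item[(b)] $\delta(\A)$ and $\delta(\B_0)$ are at most $C\sqrt{H/l}$, and $\omega\le C\nu\sqrt{H/l}$.
\item[(c)] For every $t$-sparse unit vector $v$ and every set of at most $2s$ rows, there is a set $J$ of $s$ other rows with $\|(Wv)_J\|^2\ge(2-o(1))H_1$. The transposed statement holds with $H_2$.
\end{itemize}
\end{lemma}

\pf (a) At most $e^{d\Lambda}$ pairs have $|S|+|T|=d$. Apply Lemma \ref{tools}(ii) with $r=2\sqrt{d\Lambda}$ and sum over $d$.

(b) Fix a $2s\times2t$ rectangle for each of $X$ and $X'$. For $X=uv^\top$ and $X'=u'v'^\top$, the form $\ip{\A X}{\A X'}-\ip{X}{X'}$ is linear in each of the four vectors. Its maximum over unit vectors is therefore at most twice its maximum over $1/8$-nets. There are at most $e^{CH}$ choices of rectangles and net points, so Bernstein's inequality gives the bound $C\sqrt{H/l}$. Passing to rank two costs a factor $2$. The same proof applies to $\B_0$. Given $\eta$, the matrix $\A^*\eta$ has independent $N(0,\|\eta\|^2/l)$ entries, so the argument for (a) bounds $\omega$.

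(c) Fix $\epsilon\in(0,1)$. For fixed $v$, the number of $i$ with $(Wv)_i^2\ge2(1-\epsilon)\log(m/s)$ is binomial with mean at least $s(m/s)^{\epsilon/2}$. This mean divided by $H$ tends to infinity. By Chernoff's bound, w.h.p.\ there are at least $3s$ such indices for every $v$ in an $\epsilon$-net of each $t$-dimensional coordinate sphere. By (a), passing from the net to all $v$ changes $\|(Wv)_J\|$ by at most $C\epsilon\sqrt H$. Since $\epsilon$ is arbitrary, (c) follows. \ep

\section{Global optimality conditions}\label{s3}

We first locate the points that satisfy (W1). We then bound the number of spurious points from above, construct a matching family, and draw the consequences.

\subsection{A deterministic condition}

For $z=(x,y)\in F$ with $y\ne0$, let $S,T$ be the supports of $x,y$, and write
$$X=xy^\top=\rho uv^\top,\quad u=x/\|x\|,\quad v=y/\|y\|,\quad \alpha=\ip{u}{\bar x},\quad \beta=\ip{v}{\bar y},$$
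$$E=\bar X-X,\qquad R=\A^*(b-\A X).$$

\begin{lemma}\label{dich}
Let $\delta\le1/24$, and let $z\in F$ with $y\ne0$ satisfy {\rm(W1)}. Then
\begin{equation}\label{grad}
(Rv)_S=0,\qquad \|Rv\|_\infty\le(1+\delta)\rho M_s(|u|),
\end{equation}
and the analogous relations hold for $R^\top u$. Moreover,
\begin{equation}\label{alt}
\mbox{either}\quad\|E\|\le24\omega\quad\mbox{or}\quad\max\{|\alpha|,|\beta|,\rho\}\le10(\delta+\omega).
\end{equation}
\end{lemma}

\pf Since $\nabla_xf=-Ry$, condition (W1) gives $(Rv)_S=0$, and it gives $Rv=0$ if $|S|<s$. If $|S|=s$, take $i\in S$, $j\notin S$ and $\Delta=\rho u_i(\pm e_j-e_i)v^\top$. Then
$$0\le f(X+\Delta)-f(X)\le\mp\rho u_i(Rv)_j+(1+\delta)\rho^2u_i^2.$$
This proves (\ref{grad}).

Put $\varepsilon=\delta\|E\|+\omega$. The vector $Ev=\beta\bar x-\rho u$ is supported in $S\cup\bar S$. Since $R=\A^*\A E+\A^*\eta$, we have $\|(Rv-Ev)_{S\cup\bar S}\|\le\varepsilon$. Hence
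\begin{equation}\label{Ev}
\rho\|u_{S\setminus\bar S}\|\le\varepsilon,\qquad \|Ev\|\le\varepsilon+\|(Rv)_{\bar S\setminus S}\|.
\end{equation}
The last norm vanishes if $|S|<s$. If $|S|=s$, then $|\bar S\setminus S|\le|S\setminus\bar S|$, so (\ref{grad}) bounds it by $(1+\delta)\varepsilon$. Thus $\|Ev\|\le3\varepsilon$, and likewise $\|E^\top u\|\le3\varepsilon$. Applying $\Pi_u$ and $\Pi_v$ gives
$$|\beta|\sqrt{1-\alpha^2}\le3\varepsilon,\qquad |\alpha|\sqrt{1-\beta^2}\le3\varepsilon.$$

\emph{Case 1:} $\max\{|\alpha|,|\beta|\}\ge1/2$. Then $\|\Pi_uE\Pi_v\|=\sqrt{(1-\alpha^2)(1-\beta^2)}\le6\varepsilon$. Therefore $\|E\|\le12\varepsilon\le\|E\|/2+12\omega$, which is the first alternative.

\emph{Case 2:} $\max\{|\alpha|,|\beta|\}<1/2$. Then $|\alpha|,|\beta|\le4\varepsilon$ and $\rho\le|\beta|+\|Ev\|\le7\varepsilon$. From $\|E\|\le1+\rho$ we get $\varepsilon\le(\delta+\omega)/(1-7\delta)$, and so $7\varepsilon\le10(\delta+\omega)$. \ep

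\begin{theorem}\label{thm-det}
Let $\eta=0$, $k\ge2$ and $\delta\le\sqrt{\kappa_k}/24$. For $z=(x,y)\in F$, the following are equivalent: (i) $z$ is an optimal solution; (ii) $z$ is a $k$-minimum; (iii) $z$ is a weak $k$-minimum; (iv) $xy^\top=\bar X$.
\end{theorem}

\pf Only (iii)$\Rightarrow$(iv) needs proof. Comparison with the best multiple of $U_k$ gives
$$\|b\|^2-2f(z)\ge\frac{\ip{b}{\A U_k}^2}{\|\A U_k\|^2}\ge\frac{(\sqrt{\kappa_k}-\delta)^2}{1+\delta}>0.$$
Hence $y\ne0$. By (\ref{grad}), $\ip{R}{X}=0$, so the left side equals $\|\A X\|^2\le(1+\delta)\rho^2$. It follows that $\rho\ge(\sqrt{\kappa_k}-\delta)/(1+\delta)>10\delta$. Now (\ref{alt}) gives $E=0$. \ep

\subsection{An upper bound on the number of spurious points}

Assumption \ref{ass} is in force for the rest of the paper.

\begin{definition}
The depth of $z=(x,y)$, or of the matrix $xy^\top$, is
$$D(z)=l\,\big(f(0)-f(z)\big)/\|b\|^2.$$
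For $h\ge0$, let $N_k(h)$ be the number of distinct supports of spurious $k$-minima of depth at least $h$. Let $N_k^w(h)$ be the corresponding number for weak $k$-minima. Put
$$h_k=\max\Big\{H_1,\ H_2,\ \frac{l\kappa_k}{2(1+\nu^2)}\Big\}.$$
\end{definition}

Clearly $N_k(h)\le N^w_k(h)$, and $h=0$ imposes no restriction. For any matrix $U$ with $\A U\ne0$, Lemma \ref{reduce} gives
\begin{equation}\label{ray}
\max_{w\in\R}2D(wU)=\ip{Y}{U}^2/\|\A U\|^2.
\end{equation}

\begin{lemma}\label{upper}
Let $k\ge1$, $h\ge0$ and $h^*=\max\{h_k,h\}$. Then w.h.p.
$$N_k^w(h)\le\exp\big(H-(1-o(1))h^*\big).$$
\end{lemma}

\pf Work on the events of Lemmas \ref{reduce} and \ref{unif}. Let $z$ be a spurious weak $k$-minimum of depth at least $h$. If $y=0$, then (W1) gives $Y^\top x=0$. This contradicts Lemma \ref{unif}(c), because $Y^\top x$ and $W^\top x$ agree outside $\bar T$. So $y\ne0$, and (\ref{alt}) yields $|\alpha|,|\beta|\le C\sqrt{H/l}$. Consequently,
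\begin{equation}\label{small}
|\lambda\alpha\beta|\le CH/\sqrt l=o(\sqrt H).
\end{equation}
Put $U=uv^\top$ and $\zeta=\sqrt l\rho/\|b\|$, so that $\sqrt lR/\|b\|=Y-\zeta\A^*\A U$. Since $\ip{R}{U}=0$, the point $X$ is the best multiple of $U$, and
$$\ip{Y}{U}=(1+o(1))\zeta,\qquad 2D(z)=(1+o(1))\zeta^2.$$

Choose $J$ disjoint from $S\cup\bar S$ as in Lemma \ref{unif}(c). Then $(Yv)_J=(Wv)_J$ and $\|((\A^*\A U)v)_J\|\le\delta$. Since $M_s(|u|)\le s^{-1/2}$, relation (\ref{grad}) gives
$$\sqrt{(2-o(1))H_1}\le\|(Wv)_J\|\le(1+2\delta)\zeta.$$
Thus $D(z)\ge(1-o(1))H_1$, and symmetrically $D(z)\ge(1-o(1))H_2$. For $k\ge2$, condition (W2) and (\ref{ray}) give
$$\sqrt{2D(z)}\ge(1-o(1))\,\big|\lambda\sqrt{\kappa_k}+\ip{W}{U_k}\big|.$$
Here $\ip{W}{U_k}$ is a single standard Gaussian variable, so it is $o(\sqrt H)$ w.h.p. Altogether, $D(z)\ge(1-o(1))h^*$. With (\ref{small}) and $h^*\ge cH$, we obtain
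$$\|W_{S\times T}\|_{\op}\ge\ip{Y}{U}-\lambda\alpha\beta\ge(1-o(1))\sqrt{2h^*}.$$
By Lemma \ref{tools}(ii), a fixed pair $(S,T)$ has this property with probability at most $e^{-(1-o(1))h^*}$. There are at most $(em/s)^s(en/t)^t=e^{H+o(H)}$ pairs. Markov's inequality completes the proof. \ep

\subsection{Construction of spurious points}

In this subsection, $\sigma>0$ and $k\ge0$ are deterministic and satisfy
\begin{equation}\label{stand}
\sigma^2\asymp H,\qquad k=o(s),\qquad \kappa_k=o(1).
\end{equation}
The sets $S,T$ have sizes exactly $s,t$ and are disjoint from $\bar S,\bar T$, respectively.

\subsubsection{A stable certificate of local optimality}

A \emph{$k$-window} is a rectangle $(S\cup P)\times(T\cup Q)$ with $|P|+|Q|\le k$. Let $\C_k$ be the closed cone of matrices of rank at most one that are supported in some $k$-window and have at most $s$ nonzero rows and $t$ nonzero columns.

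The next two lemmas are deterministic, given the bound on $\delta(\B_0)$ in Lemma \ref{unif}(b). A matrix $Z$ supported in a $k$-window satisfies $|\ip{Z}{\bar X}|\le\sqrt{\kappa_k}\|Z\|$. Hence, for such matrices of rank at most two,
\begin{equation}\label{ripB}
\ip{\B Z}{\B Z'}=\ip{Z}{Z'}+o(\|Z\|\|Z'\|).
\end{equation}
Define
$$G(Z)=2\ip{Y}{Z}-\|\B Z\|^2.$$
If $\B U\ne0$, then $G^*:=\max_wG(wU)=\ip{Y}{U}^2/\|\B U\|^2$, and (\ref{ray}) becomes
\begin{equation}\label{GD}
\max_w2D(wU)=G^*/(1+G^*/l).
\end{equation}
So maximizing $G$ and minimizing $f$ over $\C_k$ select the same lines.

For $Z_*=\zeta_*u_*v_*^\top\in\C_0$ with unit vectors $u_*,v_*$ and $\zeta_*>0$, put
$$R_*=Y-\B^*\B Z_*,\qquad r(Z_*)=\|(R_*v_*)_S\|+\|(R_*^\top u_*)_T\|.$$
Since $\bar Xv_*=0$ and $\bar X^\top u_*=0$, the vectors $R_*v_*$ and $R_*^\top u_*$ do not involve $\lambda$. Define the thresholds
$$\tau_i=\begin{cases}0,&i\in S\cup\bar S,\\ \sqrt{2H_1/s},&\mbox{otherwise},\end{cases}\qquad
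\tau_j'=\begin{cases}0,&j\in T\cup\bar T,\\ \sqrt{2H_2/t},&\mbox{otherwise}.\end{cases}$$

\begin{definition}
Let $\theta\in(0,1)$. The matrix $Z_*$ is a $\theta$-seed on $(S,T)$ if
\begin{itemize}
\item[\rm(S1)] $|\zeta_*-\sigma|\le\theta\sigma$, and $\|(W-Z_*)_\Omega\|_{\op}\le\theta\sigma$ for every $k$-window $\Omega$;
\item[\rm(S2)] $|u_{*i}|\ge(1-\theta)/\sqrt s$ for $i\in S$, and $|v_{*j}|\ge(1-\theta)/\sqrt t$ for $j\in T$;
\item[\rm(S3)] $r(Z_*)\le\theta\sqrt\Lambda$;
\item[\rm(S4)] $|(R_*v_*)_i|\le\tau_i+\theta\sqrt\Lambda$ for $i\notin S$, and $|(R_*^\top u_*)_j|\le\tau_j'+\theta\sqrt\Lambda$ for $j\notin T$.
\end{itemize}
\end{definition}

These conditions involve only $W$ and $\B$. They are stable: if $W$ is changed by at most $\Lambda^{1/4}$ in Frobenius norm, a $\theta$-seed remains a $(\theta+2\Lambda^{-1/4})$-seed.

\begin{lemma}\label{expand}
Fix $\epsilon\in(0,1)$. Suppose that $|\lambda|\sqrt{\kappa_k}\le(1-\epsilon)\sigma$ and that $Z_*$ satisfies {\rm(S1)} with $\theta=o(1)$. Then $G$ attains its maximum on $\C_k$, and the maximum is $(1+o(1))\sigma^2$. Every maximizer has the form
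$$Z=\zeta(u_*+g)(v_*+g')^\top,\qquad g\perp u_*,\quad g'\perp v_*,\quad \zeta=(1+o(1))\sigma.$$
The difference $\Delta=Z-Z_*$ satisfies $\|\Delta\|^2\ge\zeta^2(\|g\|^2+\|g'\|^2)$ and
\begin{align}
(1-o(1))\|\Delta\|^2\le{}&4r(Z_*)\|\Delta\|+(1-\epsilon)\zeta^2\big(\|g_{\bar S}\|^2+\|g'_{\bar T}\|^2\big)\nonumber\\
&+2\zeta\sum_{i\notin S}g_i(R_*v_*)_i+2\zeta\sum_{j\notin T}g_j'(R_*^\top u_*)_j.\label{key}
\end{align}
In particular, $\|\Delta\|\le5r(Z_*)$ if $k=0$.
\end{lemma}

\pf By (S1) and (\ref{ripB}), $G(Z_*)=(1+o(1))\sigma^2$. Let $Z=\zeta'u'v'^\top\in\C_k$, with unit vectors $u',v'$ and $\zeta'>0$. Put $a=\ip{u'}{u_*}$ and $a'=\ip{v'}{v_*}$. Since $S\cap\bar S$ and $T\cap\bar T$ are empty,
$$|u'^\top\bar Xv'|\le\sqrt{\kappa_k}\sqrt{(1-a^2)(1-a'^2)}\le\sqrt{\kappa_k}\,(1-aa').$$
Writing $Y=Z_*+\lambda\bar X+(W-Z_*)$, we obtain
$$G(Z)\le2\zeta'\sigma\big(1-\epsilon(1-aa')+o(1)\big)-(1-o(1))\zeta'^2.$$
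Hence the maximum exists and equals $(1+o(1))\sigma^2$. At a maximizer, $aa'=1-o(1)$ and $\zeta'=(1+o(1))\sigma$. This gives the stated form with $\zeta=\zeta'aa'$.

The four terms in
$$\Delta=(\zeta-\zeta_*)u_*v_*^\top+\zeta gv_*^\top+\zeta u_*g'^\top+\zeta gg'^\top$$
are orthogonal, which gives the lower bound on $\|\Delta\|^2$. The inequality $G(Z)\ge G(Z_*)$ means that $\|\B\Delta\|^2\le2\ip{R_*}{\Delta}$. The first three terms contribute to $2\ip{R_*}{\Delta}$ at most $4r(Z_*)\|\Delta\|$ plus the two sums in (\ref{key}). For the fourth term, use $R_*=\lambda\bar X+(W-Z_*)+(Z_*-\B^*\B Z_*)$ to get
$$|g^\top R_*g'|\le(1-\epsilon)\sigma\|g_{\bar S}\|\|g'_{\bar T}\|+o(\sigma)\|g\|\|g'\|.$$
The arithmetic--geometric mean inequality and (\ref{ripB}) now give (\ref{key}). If $k=0$, only the first term on its right side remains. \ep

\begin{lemma}\label{seed}
Let $k\ge1$, fix $\epsilon\in(0,1)$, and suppose that
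\begin{equation}\label{gap}
\max\big\{\sqrt{2H_1},\ \sqrt{2H_2},\ |\lambda|\sqrt{\kappa_k}\big\}\le(1-\epsilon)\sigma.
\end{equation}
If there is an $o(1)$-seed on $(S,T)$, then $(S,T)$ is the support of a spurious $k$-minimum $(x,y)$ of depth $(1+o(1))\sigma^2/2$. Moreover, $\|x\|^2\le(1+o(1))s$, the vector $x$ minimizes $f(\cdot,y)$ over all $s$-sparse vectors, and $y$ minimizes $f(x,\cdot)$ over all $t$-sparse vectors.
\end{lemma}

\pf {\bf Part 1}. Apply Lemma \ref{expand} to the seed $Z_*$ and a maximizer $Z$. Let $P$ be the set of nonzero rows of $Z$ outside $S$, and let $O$ be the set of its zero rows inside $S$. The sparsity constraint gives $|O|\ge|P|$. Since $g_O=-(u_*)_O$, condition (S2) implies $\sqrt{|P|/s}\le(1+o(1))\|g_O\|$. Using (S4), (\ref{gap}) and $\sqrt\Lambda\asymp\sigma/\sqrt s$, we find
\begin{align*}
2\zeta\sum_{i\notin S}g_i(R_*v_*)_i&\le2\zeta\sigma\sqrt{|P|/s}\,\big((1-\epsilon)\|g_{P\setminus\bar S}\|+o(\|g\|)\big)\\
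&\le(1-\epsilon)\zeta^2\big(\|g_O\|^2+\|g_{P\setminus\bar S}\|^2\big)+o(\|\Delta\|^2).
\end{align*}
The same bound holds for the columns. The sets $O$, $P\setminus\bar S$ and $\bar S$ are disjoint, so (\ref{key}) becomes
$$(\epsilon-o(1))\|\Delta\|^2\le4r(Z_*)\|\Delta\|.$$
By (S3), $\|\Delta\|=o(\sqrt\Lambda)$. Therefore each row of $Z$ indexed by $S$ has norm at least $(1-o(1))\sigma/\sqrt s$, and each column indexed by $T$ has norm at least $(1-o(1))\sigma/\sqrt t$. So the support of $Z$ is exactly $S\times T$.

By (\ref{GD}), a nonzero multiple of $Z$ minimizes $f$ over $\C_k$ and has the stated depth. Its factorization $(x,y)\in F$ is a $k$-minimum. It is spurious because $xy^\top\perp\bar X$. The bound on the rows, together with $x_{\gamma_x}=1$, gives $\|x\|^2\le(1+o(1))s$.

{\bf Part 2}. Put $\hat v=(v_*+g')/\|v_*+g'\|$ and $\hat R=Y-\B^*\B Z$. Then $\|\hat v-v_*\|=o(s^{-1/2})$, and $(\hat R\hat v)_S=0$ by maximality. For $i\notin S$, the restriction of row $i$ of $R_*$ to $T$ has norm $o(\sigma)$, by (S1) and (\ref{ripB}). Hence
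$$(\hat R\hat v)_i=(R_*v_*)_i+e_i^\top R_*(\hat v-v_*)-\ip{\B\Delta}{\B(e_i\hat v^\top)}$$
has absolute value at most $(1-\epsilon+o(1))\sigma/\sqrt s$.

Suppose that $Z+w\hat v^\top$ has at most $s$ nonzero rows, and define $P,O$ for this matrix as before. Then $\|w_O\|\ge(1-o(1))\sigma\sqrt{|P|/s}$. The maps $\B$ and $\B_0$ agree on matrices whose nonzero columns lie in $T$. Therefore
$$G(Z+w\hat v^\top)-G(Z)\le2(1-\epsilon+o(1))\|w_P\|\|w_O\|-(1-o(1))\|w\|^2\le0.$$
By (\ref{GD}), $x$ is globally optimal for fixed $y$. The other block is symmetric. \ep

\subsubsection{A tilted law that contains a seed}

Let $\mathcal F$ be the set of pairs $(u,v)$ in which $u$ has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$ and lying outside $\bar S$, and $v$ has exactly $t$ nonzero entries, each equal to $\pm t^{-1/2}$ and lying outside $\bar T$. Fix $(u,v)\in\mathcal F$ with supports $(S,T)$, and put $K=\sigma uv^\top$. For each row $i$, define
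$$\phi_i(w)=C_i\exp\Big(-\frac\Lambda2(|w|-\tau_i)_+^2\Big),$$
where $C_i\ge1$ is chosen so that $\phi_i$ has standard Gaussian mean one. These functions are even and log-concave. If $\tau_i=0$, then $C_i=\sqrt{1+\Lambda}$. Otherwise $C_i\le(1-s/m)^{-1}$, by the Gaussian tail bound. Since $\phi_i\le C_i$, its variance is at most $C_i-1$, and
\begin{equation}\label{var}
\sum_i(C_i-1)\le3s\sqrt\Lambda=o(H).
\end{equation}
Put $\Phi_u(p)=\prod_i\phi_i(p_i)$ for $p\in\R^m$, and define $\Psi_v$ on $\R^n$ in the same way from the $\tau_j'$. Set
$$\Theta_{u,v}(W)=\Phi_u(\Pi_uWv)\,\Psi_v(\Pi_vW^\top u),\qquad
\LL_{u,v}=\frac{\Theta_{u,v}(W)}{\E\Theta_{u,v}(W)}\,e^{\ip{K}{W}-\sigma^2/2}.$$
The three quantities $u^\top Wv$, $\Pi_uWv$ and $\Pi_vW^\top u$ are independent, so $\E\LL_{u,v}=1$. Lemma \ref{tools}(iii) gives $\E\Phi_u(\Pi_uWv)\ge\E\Phi_u(Wv)=1$, and similarly for $\Psi_v$. With (\ref{var}), this shows that
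\begin{equation}\label{Theta}
\E\Theta_{u,v}(W)\ge1,\qquad \sup\Theta_{u,v}\le e^{o(H)}.
\end{equation}
Let $\PP_{u,v}$ be the law with density $\LL_{u,v}$ with respect to $\PP$. Under it, $W_2,\dots,W_l$ keep their law and remain independent of $W$.

\begin{lemma}\label{plant}
There is a deterministic sequence $\theta\to0$ such that the event
$$\Gamma_{u,v}=\big\{\|(W-K)_{S\times T}\|_{\op}\le\theta\sigma,\ \mbox{and there is a $\theta$-seed on }(S,T)\big\}$$
satisfies $\PP_{u,v}(\Gamma_{u,v})=1-o(1)$, uniformly over $\mathcal F$.
\end{lemma}

\pf By symmetry, the probability does not depend on $(u,v)$. Under $\PP_{u,v}$,
$$W-K=\xi uv^\top+pv^\top+uq^\top+\Pi_uV\Pi_v,$$
where $\xi,p,q,V$ are independent, and $\xi$ and $V$ are standard Gaussian. The part $p_S$ is centered Gaussian on $\R^S\cap u^\perp$, with variance $1/(1+\Lambda)$ in each direction. The entries $p_i$, $i\notin S$, are independent of $p_S$ and of each other, and have densities $\phi_i$ with respect to $N(0,1)$. The vector $q$ is analogous.

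{\bf Part 1}. We prove (S1) and (S3). The function $\phi_i(w)$ decreases in $|w|$, whereas $\cosh(aw)$ increases in $|w|$. Chebyshev's association inequality therefore gives $\E_{u,v}e^{ap_i}\le e^{a^2/2}$ for $i\notin S$. It follows that
$$\E_{u,v}e^{\ip{W-K}{X}}\le e^{\|X\|^2/2}\quad\mbox{for every matrix }X.$$
A union bound over the at most $(m+n+1)^k$ windows, and over $1/4$-nets of the two unit spheres of each window, shows that w.h.p.
$$\max_\Omega\|(W-K)_\Omega\|_{\op}\le C\sqrt{s+k\Lambda}=o(\sigma).$$
Thus $K$ satisfies (S1).

Let $\xi_r=(W_rv)_S$ for $r\ge2$; these are independent standard Gaussian vectors in $\R^S$. Then
$$\big((Y-\B^*\B K)v\big)_S=\xi u_S+p_S+\sigma\Big(u_S-\frac1l\sum_{r\ge2}\ip{\xi_r}{u_S}\xi_r\Big).$$
The mean squared norm of this vector is at most $1+s/\Lambda+\sigma^2(s+2)/l=o(s)$. The same holds for the columns, so $r(K)=o(\sqrt s)$ w.h.p.

Let $Z_*$ maximize $G$ on $\C_0$. Lemma \ref{expand}, with $k=0$ and base point $K$, gives $\|Z_*-K\|=o(\sqrt s)$. Hence $Z_*$ satisfies (S1). It also satisfies (S3), because $r(Z_*)=0$ by maximality. The same lemma with base point $Z_*$ shows that the maximizer is unique. Choose the signs so that $\ip{u_*}{u}$ and $\ip{v_*}{v}$ are positive. Then
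\begin{equation}\label{angle}
\max\{\|\Pi_uu_*\|,\|\Pi_vv_*\|\}\le\|Z_*-K\|/\zeta_*=o(\Lambda^{-1/2}).
\end{equation}

{\bf Part 2}. We prove (S2). The restriction of $G$ to $\C_0$ depends only on the $S\times T$ blocks of $W,W_2,\dots,W_l$. The joint law of these blocks is invariant under left multiplication by any orthogonal map of $\R^S$ that fixes $u$. Consider the event that the maximizer is unique, obeys the above bound on $\|Z_*-K\|$, and satisfies $\|\B Z_*\|\le2\sigma$. This event depends only on the blocks, is invariant, and has probability $1-o(1)$. Conditionally on it, $\Pi_uu_*$ has a rotation-invariant law in $\R^S\cap u^\perp$. So w.h.p.
$$\|\Pi_uu_*\|_\infty\le C\sqrt{\Lambda/s}\,\|\Pi_uu_*\|=o(s^{-1/2}).$$
Since $u_*=(1-o(1))u+\Pi_uu_*$, this proves (S2) for $u_*$. The proof for $v_*$ is the same.

{\bf Part 3}. We prove (S4). For $i\notin S$,
$$(R_*v_*)_i=\ip{v}{v_*}p_i+(V\Pi_vv_*)_i-\frac1l\sum_{r\ge2}\ip{W_r}{Z_*}(W_rv_*)_i.$$
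Given the blocks, the last two terms are centered Gaussian variables with variances $\|\Pi_vv_*\|^2$ and $\|\B Z_*\|^2/l$. Both variances are $o(1)$ on the event of Part 2. Hence w.h.p.\ both terms are $o(\sqrt\Lambda)$ for all $i\notin S$. Moreover,
$$\sum_{i\notin S}\PP_{u,v}(|p_i|>\tau_i+2)\le m\sqrt{1+\Lambda}\,e^{-2\Lambda}\to0.$$
This gives (S4) for the rows, and the columns are symmetric. \ep

\subsubsection{Return to the original law}

\begin{lemma}\label{pair}
Let $\sigma^2\le2H$. Let $(u,v),(u',v')\in\mathcal F$ have supports $(S,T),(S',T')$, and put
$$\alpha=\ip{u}{u'},\quad \beta=\ip{v}{v'},\quad a=|S\cap S'|,\quad a'=|T\cap T'|.$$
Then, for every value of $\B$,
\begin{align}
\E[\LL_{u,v}\LL_{u',v'}\mid\B]&\le(1+2\Lambda)^4\exp\big(2H(\alpha^2+\beta^2)\big),\label{p1}\\
\E[\LL_{u,v}\LL_{u',v'}{\bf 1}_{\Gamma_{u,v}}\mid\B]&\le\exp\Big(\frac{aa'}{st}\cdot\frac{\sigma^2}2+o(H)\Big).\label{p2}
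\end{align}
\end{lemma}

\pf We mark the objects of the second pair by primes. The densities depend only on $W$, which is independent of $\B$. Write $W=W^c+W^\circ$, where $W^c$ is the orthogonal projection of $W$ onto ${\rm span}\{u,u'\}\otimes{\rm span}\{v,v'\}$. This space has dimension at most four, and $W^c,W^\circ$ are independent. By (\ref{Theta}), a Gaussian change of mean, and Lemma \ref{tools}(iii) applied conditionally on $W^c$,
$$\E[\LL\LL']\le e^{\sigma^2\alpha\beta}\,\E\big[(\Theta\Theta')(W+K+K')\big]\le e^{\sigma^2\alpha\beta}\,\E\big[(\Theta\Theta')(W^\circ)\big].$$
Define
$$Q_1(X)=\Phi_u(Xv)\Phi_{u'}(Xv'),\qquad Q_2(X)=\Psi_v(X^\top u)\Psi_{v'}(X^\top u').$$
The vectors $W^\circ v,W^\circ v'$ are orthogonal to $u,u'$, and the vectors $W^{\circ\top}u,W^{\circ\top}u'$ are orthogonal to $v,v'$. These two pairs are independent, since they depend on orthogonal components of $W$. Thus
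$$\E\big[(\Theta\Theta')(W^\circ)\big]=\E Q_1(W^\circ)\,\E Q_2(W^\circ).$$

The derivative of $\log\phi_i$ is $\Lambda$-Lipschitz. Therefore, for all matrices $X,X'$,
$$\tfrac12\big(Q_1(X+X')+Q_1(X-X')\big)\ge\sqrt{Q_1(X+X')Q_1(X-X')}\ge Q_1(X)e^{-\Lambda\|X'\|^2}.$$
Take $X=W^\circ$ and $X'=W^c$, and average. This yields $\E Q_1(W^\circ)\le(1+2\Lambda)^2\,\E Q_1(W)$. The rows of $W$ are independent, and $(Wv)_i,(Wv')_i$ have correlation $\beta$. So Lemma \ref{tools}(iv) and (\ref{var}) give $\E Q_1(W)\le\exp(3s\sqrt\Lambda\beta^2)\le e^{H\beta^2}$. The same argument applies to $Q_2$, with $\alpha$ in place of $\beta$. Since $\sigma^2\alpha\beta\le H(\alpha^2+\beta^2)$, we obtain (\ref{p1}).

For (\ref{p2}), bound $\Theta\Theta'$ by (\ref{Theta}). Split $K'=K_1+K_2$, where $K_1$ is the restriction of $K'$ to $S\times T$. The matrix $K_1$ has rank at most one, and $\ip{K_1}{K}\le\|K_1\|^2=\sigma^2aa'/(st)$. Hence, on $\Gamma_{u,v}$,
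$$\ip{K_1}{W}-\tfrac12\|K_1\|^2\le\tfrac12\|K_1\|^2+\theta\sigma^2.$$
The remaining factor is $\exp(\ip{K+K_2}{W}-\frac12\|K+K_2\|^2)$, which has mean one. \ep

\begin{lemma}\label{many}
Let (\ref{stand}) hold, and let $\sigma^2\le2(1-\epsilon)H$ for a fixed $\epsilon>0$. Then w.h.p.\ at least $\exp(H-\sigma^2/2-o(H))$ pairs $(S,T)$ carry an $o(1)$-seed.
\end{lemma}

\pf Define
$$\Xi=\frac1{|\mathcal F|}\sum_{(u,v)\in\mathcal F}\LL_{u,v}{\bf 1}_{\Gamma_{u,v}}.$$
On $\Gamma_{u,v}$ we have $\LL_{u,v}\le e^{\sigma^2/2+o(H)}$. At least $\binom{m-s}{s}\binom{n-t}{t}\ge e^{H-o(H)}$ support pairs occur in $\mathcal F$, each equally often. So $\Xi\ge1/4$ implies that the required number of pairs carry a $\theta$-seed.

{\bf Part 1}. We show that $\E[\Xi^2\mid\B]\le5(1+2\Lambda)^4$. Draw two elements of $\mathcal F$ independently and uniformly, and use the notation of Lemma \ref{pair}. The probability that the row supports share exactly $a$ indices is at most
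\begin{equation}\label{hyp}
\binom sa\Big(\frac{2s}m\Big)^a\le4^se^{-aH_1/s}.
\end{equation}
The columns are independent of the rows and obey the analogous bound. Let $\epsilon_1>0$ be a small constant.

\emph{Case 1:} $a\ge\epsilon_1s$ or $a'\ge\epsilon_1t$. We have
$$\frac{aa'}{st}\cdot\frac{\sigma^2}2\le(1-\epsilon)\Big(\frac asH_1+\frac{a'}tH_2\Big).$$
By (\ref{p2}) and (\ref{hyp}), these pairs contribute at most $\exp(-\epsilon\epsilon_1\min\{H_1,H_2\}+o(H))=o(1)$ in total.

\emph{Case 2:} $a<\epsilon_1s$ and $a'<\epsilon_1t$. By (\ref{p1}) and symmetry, it suffices to prove $\E[e^{2H\alpha^2}{\bf 1}_{a<\epsilon_1s}]\le2$. Given $a$, the number $s\alpha$ is a sum of $a$ independent signs. If $a\le s^2/(8H)$, comparison with Gaussian moments gives
$$\E[e^{2H\alpha^2}\mid a]\le(1-4Ha/s^2)^{-1/2}\le\sqrt2.$$
If $s^2/(8H)<a<\epsilon_1s$, we use $|\alpha|\le a/s$. The contribution of this value of $a$ is at most
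$$\Big(\frac{2es^2}{am}\Big)^ae^{2Ha^2/s^2}\le\Big(\frac{16eH}m\,e^{2\epsilon_1H/s}\Big)^a.$$
Now $H/m\le Cm^{-c_0}\log m$ and $H/s\le C\log m$. The base therefore tends to zero if $\epsilon_1$ is small enough, and these contributions sum to $o(1)$. This proves the second moment bound.

{\bf Part 2}. By Lemma \ref{plant}, $\E\Xi\to1$. Since $\E[\Xi\mid\B]\le1$, w.h.p.\ $\B$ satisfies $\E[\Xi\mid\B]\ge1/2$. Fix such a $\B$. By the Paley--Zygmund inequality, the set $\mathcal W=\{W:\Xi\ge1/4\}$ has Gaussian measure at least $(1+2\Lambda)^{-4}/80\ge\Lambda^{-5}$.

Let $d$ be the Frobenius distance from $W$ to $\mathcal W$. Lemma \ref{tools}(i) gives $\Lambda^{-5}\le\PP(d=0)\le e^{-(\E d)^2/2}$, so $\E d\le\sqrt{10\log\Lambda}$. By Markov's inequality, w.h.p.\ $W$ lies within distance $\Lambda^{1/4}$ of a matrix in $\mathcal W$. Every $\theta$-seed for that matrix is a $(\theta+2\Lambda^{-1/4})$-seed for $W$. \ep

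\subsection{The exact exponent and the sharp threshold}

We can now prove the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Let $k\ge1$ and $h\ge0$ be arbitrary deterministic sequences, fix $\epsilon_0\in(0,1)$, and put
$$h^*=\max\Big\{H_1,\ H_2,\ \frac{l\kappa_k}{2(1+\nu^2)},\ h\Big\}.$$
The following statements hold w.h.p.
\begin{itemize}
\item[(i)] If $h^*\le(1-\epsilon_0)H$, then
$$\log N_k(h)=H-h^*+o(H)\quad\mbox{and}\quad\log N_k^w(h)=H-h^*+o(H).$$
\item[(ii)] If $h^*\ge(1+\epsilon_0)H$, then $N_k(h)=N_k^w(h)=0$.
\item[(iii)] Every weak $k$-minimum that is not spurious satisfies $\|xy^\top-\bar X\|\le C\nu\sqrt{H/l}$.
\end{itemize}
\end{theorem}

\pf Item (iii) follows from (\ref{alt}) and Lemma \ref{unif}(b), since a point with $\rho=o(1)$ is spurious. Item (ii) and the upper bounds in (i) follow from Lemma \ref{upper}.

For the lower bound, the hypothesis of (i) gives $\kappa_k\le CH/l=o(1)$. Hence $k=o(s)$ by (\ref{kappa}). Put $\sigma=\sqrt{2h^*}/(1-2\epsilon)$, where the constant $\epsilon>0$ is so small that $\sigma^2\le2(1-\epsilon)H$. Then (\ref{stand}) holds, and (\ref{gap}) holds w.h.p.\ by Lemma \ref{reduce}. Lemmas \ref{many} and \ref{seed} give at least
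$$\exp\big(H-h^*/(1-2\epsilon)^2-o(H)\big)$$
supports of spurious $k$-minima. Their depth is $(1+o(1))\sigma^2/2\ge h$. Since $\epsilon$ can be taken arbitrarily small, (i) follows. \ep

Taking $h=0$ and $\nu=0$ shows exactly when the necessary conditions become sufficient.

\begin{corollary}\label{cor-thr}
Let Assumption \ref{ass} hold with $\nu=0$, let $k\ge2$, and fix $\epsilon>0$. If $l\ge(2+\epsilon)H/\kappa_k$, then w.h.p.\ the optimal solutions, the $k$-minima and the weak $k$-minima of (\ref{model}) coincide. If $l\le(2-\epsilon)H/\kappa_k$, then w.h.p.\ there are at least $e^{c_\epsilon H}$ non-optimal $k$-minima, for a constant $c_\epsilon>0$.
\end{corollary}

For the conditions of \cite{DHZ}, no such threshold exists.

\begin{corollary}\label{cor-DHZ}
Under Assumption \ref{ass}, however fast $l$ grows, the following hold w.h.p.
\begin{itemize}
\item[(i)] For each of $N^B$-, $T^B$-, $N^C$-, $T^C$- and M-stationarity, the spurious stationary points have $\exp(H+o(H))$ distinct supports.
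\item[(ii)] At least $\exp(\min\{H_1,H_2\}-o(H))$ spurious points are simultaneously stationary in all the senses of (i), CW minima, $L$-like stationary for every $L\ge2s$, and globally optimal in each block when the other block is fixed.
\end{itemize}
\end{corollary}

\pf We use two results of \cite{DHZ}. First, a feasible point with $\|x\|_0=s$ and $\|y\|_0=t$, at which $\nabla f$ vanishes on the support, is stationary in all five senses of (i). Second, $z\in F$ is $L$-like stationary if and only if $\nabla f(z)$ vanishes on the support, $\|\nabla_xf\|_\infty\le LM_s(|x|)$ and $\|\nabla_yf\|_\infty\le LM_t(|y|)$.

(i) There are at most $e^{H+o(H)}$ supports. Conversely, apply Lemma \ref{many} with $k=0$ and $\sigma^2=\epsilon H$, for an arbitrarily small constant $\epsilon$. By Lemma \ref{expand}, each seed lies within $o(\sqrt\Lambda)$ of a maximizer of $G$ on $\C_0$. By (S2), this maximizer has full support $S\times T$. By (\ref{GD}), a multiple of it is a spurious stationary point.

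(ii) Take the points constructed in Theorem \ref{main} for $k=1$ and $h=0$. In view of Lemma \ref{seed}, only $L$-like stationarity remains to be checked. By (\ref{grad}), it holds whenever $L\ge(1+\delta)\max\{\|x\|^2,\|y\|^2\}$. Here $\|x\|^2\le(1+o(1))s$, and $\|y\|\le\rho=o(1)$ by (\ref{alt}). \ep

For exact data and $l\kappa_k\le(2-\epsilon)H$, the hierarchy can thus be summarized as follows. The second line is the logarithm of the number of spurious supports, up to $o(H)$.
$$\begin{array}{ccccc}
k\mbox{-minimum}&\Longrightarrow&1\mbox{-minimum}&\Longrightarrow&N^B\mbox{-stationary}\\[1mm]
\min\{H_1,H_2,H-l\kappa_k/2\}&&\min\{H_1,H_2\}&&H
\end{array}$$
In particular, enlarging the neighborhood leaves the exponent unchanged as long as $l\kappa_k\le2\max\{H_1,H_2\}$.

\begin{example}\label{ex}
Let Assumption \ref{ass} hold with $\nu=0$, and let the signal be flat: $\bar x$ has $s$ entries $\pm s^{-1/2}$ and $\bar y$ has $t$ entries $\pm t^{-1/2}$. For $2\le k=o(s)$ we have $\kappa_k=\lfloor k^2/4\rfloor/(st)$, so the threshold is
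$$l=\frac{2stH}{\lfloor k^2/4\rfloor}.$$
For $m=n$, $s=t$ and $k=2$, it equals $4s^3\log(n/s)$. If $n^{2/3}\le s\le n^{1-c_0}$, spurious $2$-minima therefore persist even for some $l\gg n^2$, where the linear system $\A X=b$ alone determines the signal. Also, $l=\lfloor H/\kappa_k\rfloor$ gives tensors that have $\delta\le C\sqrt{\kappa_k}$ and spurious $k$-minima. Hence Theorem \ref{thm-det} is optimal up to its constant.
\end{example}

\subsection{Removing the spurious points by a penalty}

The spurious points use their whole sparsity budget to fit random fluctuations. This suggests charging for each active index, as was done for a discrete spiked model in \cite{LSTZ}. Put
$$f_\mu(z)=f(z)+\mu\|z\|_0,\qquad z\in F,$$
and define the $2$-minima of $f_\mu$ as in Definition \ref{def-k}(i). The next result covers all of them, so it requires no initialization.

\begin{theorem}\label{thm-pen}
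Under Assumption \ref{ass}, there are constants $C_1,c_1>0$ with the following property. If
$$C_1\log(mn)/l\le\mu\le c_1/(st),$$
then w.h.p.\ every $2$-minimum of $f_\mu$ satisfies $\|xy^\top-\bar X\|\le C\sqrt{\mu s}=o(1)$. If, in addition, $\nu=0$ and all nonzero entries of $\bar x,\bar y$ have absolute value at least $100\sqrt\mu$, then $xy^\top=\bar X$.
\end{theorem}

\pf Take $C_1\ge1$ and $c_1\le1/3$, and let $z$ be a $2$-minimum of $f_\mu$. Since $l\kappa_2\ge l/(st)\to\infty$, relation (\ref{ray}) shows that w.h.p.\ a multiple of $U_2$ improves on $f(0)$ by $(1/2-o(1))\kappa_2>\mu$. Its penalty is $2\mu$, and every feasible point has penalty at least $\mu$. Hence $y\ne0$.

We use the notation of Lemma \ref{dich}. The gradient of $f$ still vanishes on the support, and the exchanges in that proof do not change the penalty. If $|S|<s$, comparison with the addition of one index gives $(Rv)_j^2\le2(1+\delta)\mu\le3\mu$ for all $j\notin S$. Put $d_0=|\bar S\setminus S|+|\bar T\setminus T|$. Then (\ref{Ev}) yields $\|Ev\|\le3(\varepsilon+\sqrt{\mu d_0})$ in all cases, and likewise for $E^\top u$. So (\ref{alt}) holds with $\omega$ replaced by $\omega+\sqrt{\mu d_0}$. Since $\mu\ge\Lambda/l$, we have $\delta+\omega+\sqrt{\mu d_0}\le C\sqrt{\mu s}$.

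Suppose that the second alternative in (\ref{alt}) holds. Then $|\alpha\beta|\le C\mu s$. Let $d=|S|+|T|\ge2$. Comparison with $(e_{\gamma_x},0)$ gives $f(0)-f(z)\ge\mu(d-1)\ge\mu d/2$. By (\ref{ray}) and Lemma \ref{unif}(a),
$$c\sqrt{l\mu d}\le|u^\top Yv|\le3\sqrt{d\Lambda}+C\sqrt l\,\mu s\le\big(3C_1^{-1/2}+C\sqrt{c_1}\big)\sqrt{l\mu d}.$$
The constants $c,C$ do not depend on $C_1,c_1$. For large $C_1$ and small $c_1$, this is a contradiction. Therefore
$$\|E\|\le24\big(\omega+\sqrt{\mu d_0}\big)\le C\sqrt{\mu s}.$$

Under the additional hypotheses, $\omega=0$. Each row of $E$ indexed by $\bar S\setminus S$, and each column indexed by $\bar T\setminus T$, has norm at least $100\sqrt\mu$. Thus $10^4\mu d_0\le2\|E\|^2$, and the last display gives $\|E\|\le\|E\|/2$. So $E=0$. \ep

An admissible $\mu$ exists as soon as $l\ge(C_1/c_1)\,st\log(mn)$, and the flat signals of Example \ref{ex} satisfy the condition on the entries. For these signals the penalty lowers the required number of measurements from cubic to quadratic in the sparsity.

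\section{Conclusion}\label{s4}

Under Assumption \ref{ass}, we determined the exponential number of supports of spurious $k$-minima of the sparse bilinear least squares problem, at every objective level. These points disappear at the sharp threshold $l\kappa_k=2(1+\nu^2)H$. A test that admits only one new index never reaches this threshold. For $k\ge2$, coordinate-wise minimality together with a comparison with the best $k$-sparse point has the same threshold as full reoptimization over all exchanges of $k$ indices. An $\ell_0$ penalty removes the spurious $2$-minima at a quadratic number of measurements.

The counting theorem does not cover blocks of very different sizes, the range $l=O(H)$, the critical window, or structured tensors such as those of blind deconvolution. It also does not say how often a given algorithm with a random starting point ends at a spurious point. These questions remain open.

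\end{document}
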